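# Binary Splits of a Categorical Feature under Mean Absolute Error: Tight Bounds for Several Outputs and for a Minimum Leaf Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. recently showed that the best binary split of a categorical feature under the mean absolute error (MAE) criterion can be found in near-linear time. We prove that this running time extends neither to a second output nor to a minimum leaf size, unless Max-SAT with unrestricted clause width has an exponential speedup. For $n$ weighted data points and $d\ge2$ outputs, the optimal exponent of $n$ is $2d$, so two outputs already need quartic time. For unit weights and targets in $\{0,\dots,n\}^d$, it is $d+1$. With a minimum leaf size and categories of equal size, it is $2$ for a single output. Each lower bound is matched by an algorithm.

## 1 Introduction

Classification and Regression Trees (CART) split a categorical feature by choosing a subset of its $k$ categories. For squared error and one output, it suffices to sort the categories by their means (Fisher 1958; Breiman et al. 1984). Yu et al. (2025) proved that no such numerical encoding exists for MAE. They nevertheless found the exact split in $O((n+k\log k)\log n)$ time. Their algorithm accepts arbitrary piecewise-linear unimodal costs, so it also handles sample weights.

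Regression trees are often grown with several outputs (De'ath 2002), or with a lower limit on the size of a leaf. The algorithm of Yu et al. covers neither case. When the number of outputs is unbounded, the problem contains hypercube 2-segmentation and is NP-hard (Feige 2014). Froese et al. (2026) prove W[1]-hardness in the dimension for the related task of optimizing a two-layer ReLU network. Neither result concerns a particular dimension. To our knowledge, near-linear time had not been excluded for two outputs, or for one output with a minimum leaf size.

**Our Contributions.** We ask what these two extensions cost. The lower bounds assume Hypothesis 1, stated in the next section.

1. With sample weights and $d\ge2$ outputs, the split needs $n^{2d-o(1)}$ time. Trying every pair of candidate centers is therefore essentially optimal.
2. With unit weights and $d\ge2$, it needs $n^{d+1-o(1)}$ time, even for targets in $\{0,\dots,n\}^d$. We give a new algorithm with this exponent for such targets. For $d=1,2,3,\dots$ the exponents are thus $1,3,4,\dots$
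3. With a minimum leaf size, it needs $n^{2d-o(1)}$ time for every $d\ge1$, even with unit weights and categories of equal size. This is tight for that class.

Two cases remain open. For unit weights and unrestricted targets, we only place the exponent between $d+1$ and $2d$ when $d\ge2$. For a minimum leaf size with unequal categories, we only give the lower bound.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $d=1$ (Yu et al.) | | $O((n+k\log k)\log n)$ |
| $d\ge2$, unit weights, targets in $\{0,\dots,n\}^d$ | $n^{d+1-o(1)}$ | $O(n^{d+1}\log^d n)$ |
| $d\ge2$, sample weights | $n^{2d-o(1)}$ | $O(n^{2d}\log n)$ |
| $d\ge1$, minimum leaf size, unit weights, equal category sizes | $n^{2d-o(1)}$ | $O(n^{2d}\log^2 n)$ |

*Table 1: Time to find the optimal MAE split.*

## 2 Preliminaries

The number of outputs $d$ is a constant. Each of the $n$ data points has a target $y\in\mathbb Z^d$ and a positive integer weight $\omega_y$. All numbers have $O(\log n)$ bits, and targets may repeat. The points are divided into categories $Y_1,\dots,Y_k$, with $k\ge2$. Put
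$$f_i(a)=\sum_{y\in Y_i}\omega_y\|y-a\|_1,\qquad \lambda(S)=\min_a\sum_{i\in S}f_i(a)+\min_b\sum_{i\notin S}f_i(b).$$
The optimal *centers* $a,b$ are coordinatewise weighted medians. Each of their $2d$ coordinates can thus be chosen among at most $n$ *candidate values*.

The *MAE split problem* asks for $\lambda=\min_S\lambda(S)$ over nonempty proper subsets $S$. The trivial split is never better than another split, so, as in Lemma 1 of Yu et al.,
$$\lambda=\min_{a,b}g(a,b),\qquad g(a,b)=\sum_i\min\{f_i(a),f_i(b)\}.$$
With *minimum leaf size* $L$, we minimize $\lambda(S)$ only over splits with at least $L$ points on each side.

**The hardness assumption.** Algorithms announced in October 2026 refute the Exponential Time Hypothesis and the fixed-width form of its strong version, SETH (see Kundu et al. 2026). The 3SUM and APSP hypotheses have also been refuted (Alman and Vassilevska Williams 2026). We use none of these. Max-SAT asks for the least number of clauses of a CNF formula that an assignment can violate.

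**Hypothesis 1.** There is no $\varepsilon>0$ for which Max-SAT, with $m$ variables and $M\ge2$ clauses of unrestricted width, can be solved in time $2^{(1-\varepsilon)m}M^{O(\log m)}$.

This holds if CNF-SAT with polynomially many clauses, or even with $2^{\sqrt m}$ clauses, needs $2^{m-o(m)}$ time. It is a variant of "Weak SETH", which Kundu et al. list as not known to be ruled out. That hypothesis has CNF-SAT in place of Max-SAT and a polynomial overhead in place of $M^{O(\log m)}$. We claim no implication between the two.

**Concave functions and hinges.** A *hinge* is a function $\min\{0,w\cdot x-\theta\}$, and $w$ is its *normal*. Suppose a concave function $\phi$ on an interval has affine pieces $\chi_1,\dots,\chi_r$, from left to right. Telescoping gives
$$\phi=\chi_r+\sum_{i<r}\min\{0,\chi_i-\chi_{i+1}\}.\tag{1}$$
Hence $\phi(w\cdot x)$ is an affine function plus hinges whose normals are positive multiples of $w$.

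## 3 Max-SAT and ridge sums

All our reductions start from one problem.

**Problem 1 (Ridge sum in dimension $D$).** We are given an integer $N\ge1$ and a function
$$\Theta(z)=\sum_c\tau_c(\ell_c\cdot z),\qquad z\in\mathbb Z^D,$$
where $\ell_c\in\mathbb Z^D$ and $\tau_c:\mathbb Z\to\{0,1\}$ is a table with period $P_c$. The minimum of $\Theta$ over $\mathbb Z^D$ is promised to be attained in $\{0,\dots,N\}^D$. Find this minimum.

Throughout, $B\ge2$ bounds the number of terms, the periods, and the absolute values of the entries of the $\ell_c$.

The next proof combines two known devices. One is Schuler's (2005) width reduction, which Sakai, Seto and Tamaki (2015) applied to Max-SAT. The other is the encoding of assignments by residues (Stockmeyer and Meyer 1973).

**Theorem 1.** Under Hypothesis 1, for no fixed $D\ge2$ and $\varepsilon>0$ can Problem 1 be solved in time $N^{D-\varepsilon}B^{O(1)}$.

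*Proof.* Assume such an algorithm, with $\gamma=\varepsilon/D\le1/2$. Take a formula in which no clause repeats a variable, and let $K=2\lceil\log_2M\rceil$.

*Reducing the width.* Process the clauses in order, keeping a partial assignment. If the current clause has at most $K$ literals on free variables, move on. Otherwise let $C'$ consist of $K$ such literals, and branch:

- replace the clause by $C'$ and move on; or
- set all literals of $C'$ to false and stay at this clause.

Shortening a clause cannot decrease the number of violated clauses. Every assignment also reaches a leaf where this number is unchanged, by taking the first branch exactly when it satisfies $C'$. So the answer is the minimum over the leaves.

A leaf reached by $j$ second branches is determined by the clauses at which they were taken. There are at most $M^j$ such leaves, each with $m'=m-jK$ free variables. At a leaf, each clause depends on at most $K$ free variables.

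*Encoding a leaf.* Let $s=\lceil2\log_2m\rceil$. Divide the free variables evenly into $D$ groups, and each group into at most $\lceil m'/(Ds)\rceil$ blocks of at most $s$ variables. Give each block $I$ its own prime $\pi_I\in(2^s,2^{s+1})$. For large $m$ there are enough primes, by the prime number theorem.

A vector $z\in\mathbb Z^D$ encodes an assignment: a block $I$ in group $r$ takes the low bits of $z_r\bmod\pi_I$. By the Chinese remainder theorem, every assignment is encoded in $\{0,\dots,N\}^D$, where
$$N=2^{(s+1)\lceil m'/(Ds)\rceil}=2^{m'/D+o(m)}.$$

For a clause $c$, let $P_c$ be the product of the primes of the blocks it meets. Choose $\ell_c\in\{0,\dots,P_c-1\}^D$ so that, for each such block $I$ in group $r$, the vector $\ell_c$ is congruent modulo $\pi_I$ to the $r$th unit vector. Then $\ell_c\cdot z\equiv z_r\pmod{\pi_I}$. Thus $\ell_c\cdot z\bmod P_c$ determines whether $c$ is violated, and we let $\tau_c$ record this. Now $\Theta$ counts the violated clauses, and we may take $B=2^{(s+1)K}=M^{O(\log m)}$.

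Since $M\le2^{(1-\gamma)K}$, the total time is
$$\sum_{j\le m/K}M^j\,2^{(1-\gamma)(m-jK)+o(m)}M^{O(\log m)}\le2^{(1-\gamma)m+o(m)}M^{O(\log m)}.$$
This contradicts Hypothesis 1. ∎

## 4 Methodology

We let the coordinates of the two centers play the role of $z$. The first step is to find a class of functions that $g$ can express.

**Problem 2 (Hinge program).** Over $x\in X=\prod_{r=1}^{2d}[0,R_r]$, minimize
$$F(x)=\sum_{r=1}^{2d}A_r(x_r)+\sum_{(w,\theta)\in\mathcal H}\min\{0,w\cdot x-\theta\}.$$
Each $A_r$ is convex and piecewise linear. The $R_r$, the breakpoints and slopes of the $A_r$, and all $w$ and $\theta$ are integral.

Write $R=\max_rR_r$. Let the positive integers $H$, $W$ and $\Lambda$ bound the number of hinges, the norms $\|w\|_1$, and the absolute slopes of the $A_r$, respectively.

Split $x=(\alpha,\beta)$ and $w=(p,q)$ into halves of length $d$. The point $x$ stands for the centers
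$$a=\alpha,\qquad b=\Delta\mathbf 1+\beta,$$
where $\Delta$ is a large integer. As $x$ ranges over $X$, these centers range over the *left box* and the *right box*. Call $w$ *admissible* if
$$p_j+q_j\ge0\ \text{ for all }j,\qquad \bar p:=\sum_jp_j>0,\qquad \bar q:=\sum_jq_j>0.\tag{2}$$

An admissible hinge can be simulated by one category.

**Lemma 1.** Let $w$ and $\theta$ be integral, with $w$ admissible, $\|w\|_1\le W$ and $|\theta|\le RW$. Let $\Delta\ge2RW$. There is a category of $2W$ unit-weight points in $\{0,\dots,\Delta+R\}^d$, of which $O(1)$ are distinct, whose cost $f$ satisfies
$$f(a)=f(0)-2p\cdot\alpha,\qquad f(b)-f(a)=2(w\cdot x-\theta)\qquad(x\in X).$$

*Proof.* For output $j$, take a list of $W-p_j$ copies of $0$, then $p_j+q_j$ *middle values* in $[R,\Delta]$, then $W-q_j$ copies of $\Delta+R$. Sort the $d$ lists and combine them position by position into $2W$ points.

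The slope of $f$ in $\alpha_j$ is $(W-p_j)-(W+p_j)=-2p_j$. To $f(b)-f(a)$, a value $0$ contributes $b_j-a_j$, a value $\Delta+R$ contributes $a_j-b_j$, and a middle value $y$ contributes $a_j+b_j-2y$. If $\sigma$ is the sum of all middle values in all lists, then
$$f(b)-f(a)=2(w\cdot x+\bar q\Delta-\sigma).$$
So we need $\sigma=\bar q\Delta+\theta$. Since $\bar p,\bar q\ge1$ and $\bar p+\bar q\le W$, this integer lies between $(\bar p+\bar q)R$ and $(\bar p+\bar q)\Delta$. It can be attained with all middle values but one in $\{R,\Delta\}$. Each list then has at most five distinct values. ∎

The functions $A_r$ come from two heavy multisets, one in each box, which we call *anchors*.

**Lemma 2.** Suppose the slopes of $A_1,\dots,A_d$ have absolute value at most the integer $Z$. There is a multiset of $2Z$ integer points in the left box whose cost on that box is $2\sum_{j\le d}A_j(\alpha_j)$ plus a constant. Its number of distinct points is linear in the number of pieces of these functions. The same holds for the right box.

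*Proof.* For output $j$, take $Z+A_j'(0^+)$ copies of $0$ and $Z-A_j'(R_j^-)$ copies of $R_j$. Take each interior breakpoint as many times as the slope jumps there. This list has $2Z$ entries, and its cost has slope $2A_j'$. Combine the sorted lists as before. ∎

The anchors also confine the centers to the boxes.

**Lemma 3.** Let the data consist of two anchors, each of weight at least $2Z$, and other points in $[0,\Delta+R]^d$ of total weight $V\le Z/100$. Let $\Omega$ be the weight of all the data, and let $\Delta\ge100R\Omega/Z$. Consider a split that costs no more than some split with the anchors on opposite sides.

Then each side receives weight less than $Z/10$ from one of the anchors. If both sides weigh at least $2Z$, their optimal centers lie one in each box.

*Proof.* With the anchors on opposite sides, the centers $0$ and $\Delta\mathbf 1$ cost at most $dR\Omega+2d\Delta V\le0.03\,dZ\Delta$. A side with weight $Z/10$ from each anchor costs at least $(Z/10)\,d(\Delta-R)$, by the triangle inequality. This is larger, which proves the first claim.

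On a side of weight at least $2Z$, the other anchor has a strict majority of the weight, so all medians of that side lie in its box. The two sides have different majority anchors, since otherwise one anchor would weigh less than $Z/5$. ∎

**Theorem 2.** Let $F$ be a hinge program with admissible normals, and let $Z\ge200HW+\Lambda$ be an integer. There is an MAE split instance with $\lambda=2\min F+C$, for a known constant $C$. Its total weight lies in $[4Z,5Z]$, and its targets lie in $\{0,\dots,501RW\}^d$.

The instance can be written with unit weights, or with a number of weighted points linear in $H$ plus the number of pieces of the $A_r$. Either form is computed in time near-linear in its size and that of $F$.

*Proof.* A hinge with $|\theta|>RW$ is affine on $X$, so absorb it into the $A_r$. Put $\Delta=500RW$ and apply Lemma 1 to each remaining hinge. These categories weigh $V\le2HW$ in total. On $X$, each contributes to $g$ the amount
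$$f(0)-2p\cdot\alpha+2\min\{0,w\cdot x-\theta\}.$$
For each remaining hinge, add $p_j\alpha_j$ to $A_j$ for $j\le d$. All slopes stay below $\Lambda+HW+1\le Z$ in absolute value. Build both anchors by Lemma 2, and make each a single category.

For $x\in X$, each anchor prefers the center in its own box. Hence $g=2F+C$ on $X$, and $C$ is found by evaluating at $x=0$. As $\Omega\le5Z$, Lemma 3 applies to an optimal split. Its first claim puts the anchors on opposite sides, and its second puts the centers in the boxes. Thus $\lambda=\min_Xg$. ∎

It remains to express a ridge sum by hinges. We use the standard device of subtracting a parabola. For a table $\tau:\mathbb Z\to\{0,1\}$, let $\phi_\tau$ interpolate $t\mapsto\tau(t)-t^2$ linearly between consecutive integers. Its second differences lie in $\{-4,\dots,0\}$, so it is concave. Rename the variables as
$$u=(\alpha_1,\beta_2,\dots,\beta_d),\qquad v=(\beta_1,\alpha_2,\dots,\alpha_d).$$

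**Lemma 4.** Let $\Theta$ be a ridge sum in the $2d$ variables $x$. One can construct a sum $G$ of $O(B)$ functions $\phi_\tau(w\cdot x)$, with integral $w$ and $\|w\|_1=O(B^2)$, and nonnegative integers $E,E_r\le B^{O(1)}$, such that
$$G(x)=\Theta(x)-E\Bigl(\sum_ju_j\Bigr)^2-\sum_rE_rx_r^2\qquad(x\in\mathbb Z^{2d}).\tag{3}$$
Either one of the following can be arranged:

(a) $E=0$;

(b) all $w$ are admissible, provided $d\ge2$.

*Proof.* Define $w_0$ by $w_0\cdot x=\sum_ju_j$. For a term $c$, put $\kappa=0$ in case (a) and $\kappa=P_c(\|\ell_c\|_1+1)$ in case (b). For each sign vector $e\in\{\pm1\}^{2d}$, take
$$w=\kappa w_0+(e_r\ell_{c,r})_r.$$
Attach the table $\tau_c$ when $e=\mathbf 1$, and the zero table otherwise. Since $P_c$ divides $\kappa$, the tables contribute $\tau_c(\ell_c\cdot x)$. Summing over the signs cancels the mixed terms:
$$\sum_e(w\cdot x)^2=4^d\Bigl(\kappa^2(w_0\cdot x)^2+\sum_r\ell_{c,r}^2x_r^2\Bigr).$$
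Summing over $c$ gives (3).

The vector $w_0$ has $p_j+q_j=1$, $\bar p=1$ and $\bar q=d-1$. For $d\ge2$, each quantity in (2) is therefore at least $\kappa-\|\ell_c\|_1$, which is positive in case (b). ∎

By (1), on $[0,2N]^{2d}$ the function $G$ is a sum of $NB^{O(1)}$ integral hinges with normals of size $B^{O(1)}$, plus an affine function with integer slopes of size $NB^{O(1)}$. We always absorb affine parts into the $A_r$.

## 5 Lower Bounds for the MAE Split Problem

Each proof below removes the quadratic terms from (3). The separable terms can be cancelled by the $A_r$, so the difficulty is the term $(\sum_ju_j)^2$. We assume Hypothesis 1 and fix $\varepsilon\in(0,1)$.

### 5.1 Unit weights

**Theorem 3.** For $d\ge2$, the MAE split problem cannot be solved in time $O(n^{d+1-\varepsilon})$, even with unit weights and targets in $\{0,\dots,n\}^d$.

*Proof.* Take a ridge sum in dimension $d+1$, and regard it as a function of $u_1,v_1,\dots,v_d$. Apply Lemma 4(b), and let $X=[0,N]^{2d}$. Let $A_r$ interpolate $(E_r+dE)x_r^2$ at the integers if $x_r$ is one of the $u_j$, and $E_rx_r^2$ otherwise. At integer points, $F=\sum_rA_r+G$ satisfies
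$$F(x)=\Theta(u_1,v)+E\sum_{i<j}(u_i-u_j)^2.$$
The function $F$ is concave on every cell of the integer grid, so its minimum is attained at an integer point. Taking all $u_j$ equal shows that $\min F=\min\Theta$.

Apply Theorem 2 with $Z=200HW+\Lambda+501NW$, using unit weights. Then $n=NB^{O(1)}$, and all target coordinates are at most $n$. An $O(n^{d+1-\varepsilon})$ algorithm would contradict Theorem 1. ∎

### 5.2 Sample weights

The last proof gave up $d-1$ variables. To keep them, we must produce the products $+u_iu_j$ from hinges. We do so by stretching the grid slightly and magnifying the effect with large weights.

**Theorem 4.** For $d\ge2$, the MAE split problem with sample weights cannot be solved in time $O(n^{2d-\varepsilon})$.

*Proof.* Take a ridge sum in dimension $2d$ and apply Lemma 4(b). For $x=(u,v)\in\{0,\dots,N\}^{2d}$, define the stretched point
$$\hat x=((1+\eta)u,\,v).$$
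Let $X$ be the box spanned by these points. The function $G$ is $NB^{O(1)}$-Lipschitz on $[0,2N]^{2d}$. We can therefore choose an integer $1/\eta=(NB)^{O(1)}$, at least $8N$, so that $|G(\hat x)-G(x)|\le1/8$ for all grid points $x$.

*Tilted tangents.* Put $\mu=1/(16N)$. For $\rho=\pm1$, define the concave function
$$\psi_\rho(t)=\min_{T\in\mathbb Z,\ |T|\le4N}\bigl\{-T^2-(2-\rho\mu)\,T\,(t-T)\bigr\}.$$
The line indexed by $T$ equals $-t^2+(t-T)^2+\rho\mu T(t-T)$, and $|\mu T|\le1/4$. The last two terms total at most $1/8$ when $|t-T|\le1/4$, and at least $3/8$ when $|t-T|\ge3/4$. Hence, for integers $|T|\le4N$ and reals $|\xi|\le1/4$,
$$\psi_\rho(T+\xi)=-T^2-2T\xi+\rho\mu T\xi.\tag{4}$$

*A product.* For outputs $i<j$, define
$$\Gamma_{ij}(u,v)=\sum_\pm\psi_{+1}\bigl(u_i+u_j\pm(v_i-v_j)\bigr)+\sum_\pm\psi_{-1}\bigl(v_i+v_j\pm(u_i-u_j)\bigr).$$
At $\hat x$, write each of the four arguments as $T+\xi$, where $T$ is its value at $x$. Then $\xi=\eta(u_i+u_j)$ for the first two, and $\xi=\pm\eta(u_i-u_j)$ for the last two. So (4) applies.

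The four values $T^2$ sum to $4(u_i^2+u_j^2+v_i^2+v_j^2)$. The values $T\xi$ sum to $2\eta(u_i+u_j)^2$ over the first two arguments, and to $2\eta(u_i-u_j)^2$ over the last two. Therefore
$$\Gamma_{ij}(\hat x)=8\mu\eta\,u_iu_j-(4+8\eta)(u_i^2+u_j^2)-4(v_i^2+v_j^2).$$

Let $J=E/(4\mu\eta)$. The products in $J\sum_{i<j}\Gamma_{ij}(\hat x)$ cancel those in (3), so
$$G(x)+J\sum_{i<j}\Gamma_{ij}(\hat x)=\Theta(x)-\sum_rE_r'x_r^2$$
for some $E_r'\ge0$. Define $A_r$ by $A_r(\hat x_r)=E_r'x_r^2$ and linear interpolation. It is convex because the values $\hat x_r$ are equally spaced. Put
$$F=\sum_rA_r+G+J\sum_{i<j}\Gamma_{ij}.$$
Then $|F(\hat x)-\Theta(x)|\le1/8$ at all grid points. Since $F$ is concave on each cell of the stretched grid, $|\min F-\min\Theta|\le1/8$.

*Admissibility.* Each linear form in $\Gamma_{ij}$ has three coefficients $+1$ and one coefficient $-1$, on the variables $\alpha_i,\beta_i,\alpha_j,\beta_j$. Any two of these coefficients have a nonnegative sum, so all quantities in (2) are nonnegative. Replace each such form $w$ by $w+\zeta w_0$, with $w_0$ from Lemma 4 and $\zeta>0$. The new forms are admissible. As $J\psi_\rho$ is $(NB)^{O(1)}$-Lipschitz, a suitable integer $1/\zeta=(NB)^{O(1)}$ changes $F$ by at most $1/8$ on $X$. We recover $\min\Theta$ by rounding $\min F$.

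*Size.* By (1), $F$ has $NB^{O(1)}$ hinges, and each $A_r$ has at most $N$ pieces. All coefficients are rationals of magnitude $(NB)^{O(1)}$. Their denominators divide a fixed power of the product of $1/\mu$, $1/\eta$, $1+1/\eta$ and $1/\zeta$. Scale the box by $1/\eta$ and multiply $F$ by a common denominator. The result is an integral hinge program with admissible normals and numbers of size $(NB)^{O(1)}$.

The weighted form of Theorem 2 has $n=NB^{O(1)}$ points. Taking $Z\ge NB$ and dividing anchor points into lighter copies, we may assume $n\ge NB$, so all numbers have $O(\log n)$ bits. An $O(n^{2d-\varepsilon})$ algorithm would contradict Theorem 1. ∎

### 5.3 Minimum leaf size

A binding leaf size fixes the number of categories on each side. We can then add a common vector to all normals at a known cost, which removes the restriction (2) even for one output.

**Theorem 5.** Let $d\ge1$ and $\gamma\in(0,1/2]$ be fixed. The MAE split problem with minimum leaf size $L$ cannot be solved in time $O(n^{2d-\varepsilon})$, even with unit weights, categories of equal size, and $L\le\gamma n$.

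*Proof.* Take a ridge sum in dimension $2d$ and apply Lemma 4(a). On $X=[0,N]^{2d}$, let $A_r$ interpolate $E_rx_r^2$ at the integers. As in Theorem 3, $F=\sum_rA_r+G$ is a hinge program with $\min F=\min\Theta$. Absorb the hinges with $|\theta|>RW$, and suppose exactly $H$ remain.

Put
$$w^*=(W+1)\mathbf 1,\qquad \theta^*=R\|w^*\|_1+2RW,\qquad W'=\|w^*\|_1+3W.$$
For each hinge $(w,\theta)$, both vectors $w^*\pm w$ have positive entries and are thus admissible. Lemma 1, with $W'$ in place of $W$, gives two categories of size $2W'$ with
$$f(b)-f(a)=2(w^*\cdot x-\theta^*)\pm2(w\cdot x-\theta)\in[-4RW',0].\tag{5}$$
These $2H$ categories contain $V=4HW'$ points.

Add a left anchor of $2Z$ points and a right anchor of $2\lceil2/\gamma\rceil Z$ points, whose positions we fix below. Here $Z\ge100V$ is a multiple of $W'$. Cut both anchors into categories of size $2W'$. Set $L=2Z+V/2\le\gamma n$, and take $\Delta\ge\max\{2RW',100Rn/Z\}$.

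The left anchor together with any $H$ hinge categories is one side of a feasible split. By Lemma 3, the centers of an optimal feasible split lie one in each box.

Fix such centers. The difference $f(b)-f(a)$ is positive for the pieces of the left anchor, and at most $-4RW'$ for the pieces of the right anchor. By (5), a best feasible assignment therefore sends exactly $L$ points to $a$. These are the left anchor and the $H$ hinge categories with the largest differences, one from each pair. The differences of the other $H$ sum to
$$2H(w^*\cdot x-\theta^*)-2\sum_{(w,\theta)}|w\cdot x-\theta|.$$

Now use $-2|t|=4\min\{0,t\}-2t$. The hinge categories cost $4\sum\min\{0,w\cdot x-\theta\}$ in total, plus an affine function with even integer slopes of size $O(HW')$. By Lemma 2, a large enough $Z=NB^{O(1)}$ lets the anchors supply $4\sum_rA_r$ and cancel this affine function up to a constant.

The constrained optimum is then $4\min F+C$ for a known $C$, and $n=NB^{O(1)}$. Theorem 1 completes the proof. ∎

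## 6 Matching Algorithms

### 6.1 Sweeping one coordinate

We use one known data structure. The upper or lower envelope of $O(n)$ lines supports insertions, deletions and point queries in $O(\log^2n)$ time each (Overmars and van Leeuwen 1981).

**Theorem 6.** The MAE split problem with sample weights can be solved in $O(n^{2d}\log n)$ time. With a minimum leaf size, unit weights and categories of equal size, it can be solved in $O(n^{2d}\log^2n)$ time.

*Proof.* Enumerate the at most $n^{2d-1}$ candidate choices for all center coordinates except $t=b_d$.

In the first problem, each term of $g$ is the minimum of a constant and a convex function of $t$. It has at most $|Y_i|+2$ breakpoints. Sorting and scanning all breakpoints takes $O(n\log n)$ time.

In the second problem, each side needs at least $l=\lceil Lk/n\rceil$ categories, and feasibility means $l\le k/2$. Let $h_i(t)=f_i(b)-f_i(a)$, and add $k-2l$ functions that are identically zero. The best cost at $t$ is $\sum_if_i(a)$ plus the sum of the $k-l$ smallest of these functions.

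Sweep $t$ through its candidate values, maintaining the set $T$ of the $k-l$ smallest functions and their sum. Between consecutive values, all functions are lines. Store those in $T$ and those outside $T$ in two envelopes. On reaching the next value, swap the largest function in $T$ with the smallest outside $T$, as long as the former is strictly larger.

During these swaps the maximum in $T$ never rises and the minimum outside never falls, so no function moves twice. The outgoing function was therefore at most the incoming one at the previous value, and so it has the larger slope. Slopes are integers, so each swap lowers the total slope of $T$ by at least $1$. This total stays in $[-n,n]$, and breakpoints raise it by at most $2n$ altogether. Hence a sweep makes at most $4n$ swaps and takes $O(n\log^2n)$ time. ∎

### 6.2 Divide-and-conquer for a fixed difference of centers

The algorithm of Yu et al. rests on total monotonicity. With several outputs, a substitute appears once $b-a$ is fixed: the objective is submodular in $a$. We combine the usual uncrossing argument for such functions (Topkis 1978) with their idea of passing each category to only one recursive call.

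**Theorem 7.** For targets in $\{0,\dots,U\}^d$, with $U\ge2$, the MAE split problem can be solved in $O(U^d(n+U)\log^dU)$ time, with or without sample weights.

*Proof.* Enumerate $\delta=b-a\in\{-U,\dots,U\}^d$. After reflecting some outputs, we may assume $\delta\ge0$. We must minimize
$$\Phi(a)=\sum_if_i(a)+\sum_i\min\{0,h_i(a)\},\qquad h_i(a)=f_i(a+\delta)-f_i(a),$$
over $\{0,\dots,U\}^d$.

*Submodularity.* By convexity, each $h_i$ is a sum of nondecreasing functions of single coordinates. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The numbers $h_i(a\wedge z)$ and $h_i(a\vee z)$ have the same sum as $h_i(a)$ and $h_i(z)$, and they enclose both. Since $\min\{0,\cdot\}$ is concave and the $f_i$ are separable,
$$\Phi(a\wedge z)+\Phi(a\vee z)\le\Phi(a)+\Phi(z).\tag{6}$$

*The recursion.* A subproblem consists of an integer box $Q=\prod_jI_j$, a table on each $I_j$, and a set of *active* categories. On $Q$, the function $\Phi$ equals the sum of the tables plus the terms $\min\{0,h_i\}$ of the active categories. Initially all categories are active and the tables represent $\sum_if_i$.

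The procedure $\mathrm{Solve}(Q,e)$ assumes that the coordinates after the $e$th are fixed. The first call has $e=d$.

1. If $e=0$, evaluate $\Phi$ at the only point of $Q$ and return.
2. Let $c$ be the middle value of $I_e$. Find a minimizer $z$ on the slice $a_e=c$ by a call with parameter $e-1$.
3. Put $Q^-=\{a\in Q:a\le z,\ a_e<c\}$ and $Q^+=\{a\in Q:a\ge z,\ a_e>c\}$.
4. If an active category has $h_i(z)\le0$, add $h_i$ to the tables of $Q^-$ and keep it active only in $Q^+$. Otherwise keep it active only in $Q^-$.
5. Solve the nonempty boxes among $Q^\pm$ with parameter $e$. Return the best point found.

Step 4 is valid because $h_i$ is nondecreasing. If $h_i(z)\le0$, its term equals $h_i$ on $Q^-$. Otherwise its term vanishes on $Q^+$.

Suppose $a\in Q$ has $a_e<c$. Then $a\vee z$ lies in the slice, so (6) gives $\Phi(a\wedge z)\le\Phi(a)$, with $a\wedge z\in Q^-$. The case $a_e>c$ is symmetric. Thus the procedure returns a minimizer.

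*Running time.* Let the size $\sigma$ of a subproblem be $\sum_j(|I_j|-1)$ plus the number of points in active categories. In each coordinate, a point contributes to $h_i$ a function with at most two breakpoints. Step 4 can therefore be done with second differences and prefix sums. All work outside recursive calls takes $O(\sigma+1)$ time.

The sizes of $Q^-$ and $Q^+$ sum to at most $\sigma$. The calls with parameter $e$ form $O(\log U)$ levels. The boxes on one level have disjoint intervals $I_e$, so there are at most $\sigma+1$ of them, and their total size is at most $\sigma$. Each makes one call with parameter $e-1$ and no larger size. By induction on $e$, the time is $O((\sigma+1)\log^eU)$. Initially $\sigma=n+dU$, and there are $O(U^d)$ choices of $\delta$. ∎

For $U\le n$, this is $O(n^{d+1}\log^dn)$, which matches Theorem 3.
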